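# The Price of Per-Step Policy Improvement in SARSA with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

SARSA changes its behavior policy at every step, and the finite-sample bound of Zou, Xu and Liang pays for this with a term quadratic in the mixing time $\tau$. Their analysis also suggests that holding the policy fixed for $B$ steps (fitted SARSA) saves no samples. We determine the true cost, under a stability condition that relaxes their assumption of a small Lipschitz constant. If the $p$-th roots of the action probabilities are $C$-Lipschitz, $1\le p\le2$, then the worst-case number of samples that SARSA needs for mean square error $\delta$ is
$$\Theta\big(\tau/\delta+C\tau^{1+1/p}/\sqrt\delta\,\big).$$
The exponent of $\tau$ is thus $2$ for general Lipschitz policies and $3/2$ for softmax. The lower bound holds for every nonincreasing step-size schedule in $[0,1]$ and every weighted average of the iterates. Fitted SARSA needs only $O(\tau/\delta)$ samples. For constant step sizes, we also determine the worst-case long-run error for every $B$, up to a logarithmic factor. It has four regimes, including a plateau on which increasing $B$ does not help.

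## 1 Introduction

SARSA [2] estimates an action-value function from a single trajectory while acting according to a policy computed from the current estimate. With linear function approximation, it converges when the policy improvement operator has a small Lipschitz constant $C$ [3, 4].

Zou, Xu and Liang [1] gave the first finite-sample analysis. Their main tool compares the trajectory with an auxiliary chain whose policy is frozen, and it has since been used for actor-critic and other methods [7, 8]. Up to logarithms and other problem constants, it bounds the mean square error after $T$ steps by $(\tau+C\tau^2)/T$. The second term is the charge for the changing policy. They also introduced fitted SARSA, which improves the policy once every $B$ steps, and concluded that the two algorithms have the same sample complexity.

The assumption on $C$ in [1] forces $C\tau$ to be bounded, which hides the charge. However, their proof uses that assumption only to make the averaged dynamics stable. We therefore assume stability directly and ask how large the charge really is, and how much of it fitted SARSA removes.

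### 1.1 Contributions

**Exact sample complexity of SARSA.** We show that the worst-case error is of order $\tau/T+(C\tau^{1+1/p}/T)^2$, capped at a constant, with no logarithmic gap. The term $C\tau^2/T$ of [1] is therefore attained at $T\asymp C\tau^2$, but it can be replaced by its square. For softmax, $\tau^2$ can be replaced by $\tau^{3/2}$ and by nothing smaller.

**A source of bias that frozen policies do not have.** In our hard instances, all the behavior policies have the same TD fixed point. The bias arises because the weights act as a memory. The environment writes a random bit into the weights through the rewards, and reads it back from the actions.

**Fitted SARSA algorithm.** Taking $B\asymp\sqrt{\tau T}$ gives error $O(\tau/T)$ for every $C$. At constant accuracy this saves a factor of order $C\tau^{1/p}$ in samples. For constant step sizes, we give nearly matching upper and lower bounds for all $B$.

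### 1.2 Related Work

**On-policy SARSA algorithm.** Zhang et al. [5] allow any Lipschitz constant and prove convergence to a region. Mangold et al. [6] sharpen the analysis of fitted SARSA with $B\ge\tau$, obtaining a noise term of order $\alpha\tau$ for step size $\alpha$. Like [1], they require $C\tau$ to be small.

**Stochastic approximation with iterate-dependent kernels.** Our upper bounds use the Poisson equation method [9, 10]. Rates $O(1/T)$, with or without logarithms, appear in [11, 12, 13], and an $O(\alpha)$ bias is computed in [14]. These bounds involve regularity constants of the family of kernels. The works [11, 12] argue that updating at every step is competitive with batching. We know of no published matching lower bound for the cost of doing so.

**Lower bounds for a fixed kernel.** The rate $\tau/T$ is known to be optimal for exogenous Markov data [15, 17], and the constant step-size bias in that setting is studied in [16]. We claim no novelty for this term. A tight $\tau^2$ law is known for the time needed to track a prescribed path of kernels [18]. There the path is not produced by a learning algorithm.

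**Borrowed ideas.** Sutton et al. [19] observed that changing weights can serve as a short-term memory. Our instances use a form of noisy binary search [20]. Lemma 1 combines the martingale property of score functions, familiar from policy gradient analysis [21], with an inequality from [22]. The dyadic argument in Appendix C is that of Young integration and the sewing lemma [23].

## 2 Preliminaries

### 2.1 Markov Decision Process

An MDP has a state space $\mathcal X\subset\mathbb R^d$, a finite action set $\mathcal A$, a kernel $\mathsf P$, a discount factor $\gamma\in[0,1)$, and a reward with $|r|\le r_{\max}$. We allow signed rewards; the proofs in [1] also use only the bound on $|r|$. We write $Z_t=(X_t,A_t)$ and $\mathcal F_t=\sigma(Z_0,\dots,Z_t)$. The distance $d_{TV}$ takes values in $[0,1]$.

### 2.2 Linear Function Approximation

Action values are approximated by $Q_\theta(z)=\phi(z)^T\theta$, where $\theta\in\mathbb R^N$ and $\|\phi(z)\|\le1$ in the Euclidean norm. Let $\Theta=\{\theta:\|\theta\|\le R\}$, $G=r_{\max}+2R$, and
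$$g(\theta,z,z')=\phi(z)\big(r(z)+\gamma\phi(z')^T\theta-\phi(z)^T\theta\big).$$
On $\Theta$, the map $g$ is bounded by $G$ and is $2$-Lipschitz in $\theta$. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 3 Tight Finite-Sample Bounds for SARSA

### 3.1 SARSA with Linear Function Approximation

We treat both algorithms of [1] together. Given $B\ge1$ and $\theta_0\in\Theta$, put $\vartheta_t=\theta_{B\lfloor t/B\rfloor}$ and iterate
$$X_{t+1}\sim\mathsf P(\cdot|Z_t),\qquad A_{t+1}\sim\pi_{\vartheta_t}(\cdot|X_{t+1}),\qquad \theta_{t+1}=\mathrm{proj}_\Theta\big(\theta_t+\alpha_tg(\theta_t,Z_t,Z_{t+1})\big).$$
SARSA is the case $B=1$. Step sizes are deterministic, and $T$ always counts samples.

Let $P_\vartheta$ be the kernel of $Z_t$ when the policy is frozen at $\pi_\vartheta$.

**Assumption 1.** For all $\vartheta\in\Theta$ and all $z,z'$, we have $d_{TV}(P_\vartheta^\tau(z,\cdot),P_\vartheta^\tau(z',\cdot))\le1/2$.

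This restates the uniform ergodicity assumption of [1] in terms of a mixing time. Let $\mu_\vartheta$ be the invariant law. Let $h(\vartheta,\theta)$ be the mean of $g(\theta,Z_0,Z_1)$ under the stationary chain with kernel $P_\vartheta$.

**Assumption 2.** There are $\theta^*\in\Theta$, $w>0$ and $L\ge0$, with $w+L\le2$, such that for all $\theta,\vartheta\in\Theta$,
$$\langle\theta-\theta^*,h(\vartheta,\theta)\rangle\le-(w+L)\|\theta-\theta^*\|^2+L\|\theta-\theta^*\|\|\vartheta-\theta^*\|,\qquad\|h(\vartheta,\theta^*)\|\le L\|\vartheta-\theta^*\|.$$

Assumption 2 of [1] implies this condition (see Section 5).

**Assumption 3.** There are $p\in[1,2]$ and $C>0$ such that for all $x,a$ and all $\theta,\theta'\in\Theta$,
$$|\pi_\theta(a|x)^{1/p}-\pi_{\theta'}(a|x)^{1/p}|\le C\|\theta-\theta'\|.$$

The case $p=1$ is the Lipschitz condition of [1]. Softmax with inverse temperature $\beta$ has $\|\nabla\log\pi_\theta\|\le2\beta$, so it satisfies Assumption 3 with $p=2$ and $C=\beta$. Our bounds depend on the policy through
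$$K=C(|\mathcal A|\tau)^{1/p}.$$

The lower bounds use two actions $\pm1$ and a policy of the form $\pi_\theta(1|x)=f(Q_\theta(x,1)-Q_\theta(x,-1))$. Put $H^2(u,u')=1-\sqrt{uu'}-\sqrt{(1-u)(1-u')}$. We call a continuous nondecreasing $f$ **$(p,C)$-sharp** if these policies satisfy Assumption 3 and, for some $u_0\in[-1,1]$,
$$H^2\big(f(u_0-d),f(u_0+d)\big)\ge\tfrac1{10}\min\{Cd,1\}^p\qquad(0<d\le1).\tag{1}$$
The following operators are sharp. The last column verifies (1).

| Operator | $f(u)$ | $(p,C)$ | $u_0$ | $H^2$ |
|---|---|---|---|---|
| softmax | $1/(1+e^{-\beta u})$ | $(2,\beta)$ | $0$ | $=1-1/\cosh(\beta d/2)$ |
| sparsemax, $\beta\ge1$ | $(1+\beta u)/2$ clipped to $[0,1]$ | $(1,\beta)$ | $-1/\beta$ | $\ge f(u_0+d)/2$ |
| ramp | $(\min\{Cu_+,1\}/2)^p$ | any | $0$ | $\ge f(d)/2$ |

### 3.2 Finite-Sample Analysis

**Theorem 1.** Under Assumptions 1–3, with $\alpha_t=\min\{1,8/(w(t+1))\}$ and any $B,T\ge1$,
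$$\mathbb E\|\theta_T-\theta^*\|^2\lesssim\frac{G^2}{w^2}\left[\frac\tau T+\frac{B^2}{T^2}+\min\Big\{\frac{GK\tau}{wT},\frac\tau B\Big\}^2\right].$$

Let $\mathcal C(f,\tau)$ be the class of two-action instances with operator $f$ that satisfy Assumptions 1 and 2 with $N=3$, $r_{\max}=2$, $R=7$ and $w=10^{-3}$. All lower bounds assume that $f$ is $(p,C)$-sharp and that $\tau\ge c_0\log^2(2+C)$, where $c_0$ is a large absolute constant. They hold for every $\gamma$, with $\theta_0=0$.

**Theorem 2.** There is an instance in $\mathcal C(f,\tau)$ with the following property. Let $B\le\tau/36$ and $T\ge1$, let $1\ge\alpha_0\ge\alpha_1\ge\dots\ge0$, and let $\bar\theta$ be any deterministic convex combination of $\theta_0,\dots,\theta_T$. Then
$$\mathbb E\|\bar\theta-\theta^*\|^2\gtrsim\min\Big\{1,\ \frac\tau T+\Big(\frac{C\tau^{1+1/p}}{T}\Big)^2\Big\}.$$
The lower bound $\min\{1,\tau/T\}$ holds for every $B$.

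For $B=1$ the two theorems match. Hence, for $\delta$ below an absolute constant, optimally tuned SARSA has worst-case sample complexity $\Theta(\tau/\delta+C\tau^{1+1/p}/\sqrt\delta)$ on $\mathcal C(f,\tau)$. For softmax this is $\Theta(\tau/\delta+\beta\tau^{3/2}/\sqrt\delta)$.

### 3.3 Outline of Technical Proofs of Theorems 1 and 2

**Step 1.** *Sensitivity.* A path of length $\tau$ distinguishes $\pi_\vartheta$ from $\pi_{\vartheta'}$ with advantage $O(K\|\vartheta-\vartheta'\|)$. It follows that the solution of the Poisson equation is $O(K\tau)$-Lipschitz, which gives Theorem 1.

**Step 2.** *Locating the weights.* For the lower bound, the environment runs episodes of length about $\tau$. In each, it presents features adaptively and watches the actions. In this way it finds a state at which the policy is most sensitive, to precision $O(1/K)$.

**Step 3.** *Writing and reading.* The environment draws a symmetric random variable $\zeta$ and uses rewards to move one weight by about $\zeta\alpha\tau$. It then extracts a bit $W$ from the next actions. Under a frozen policy $\mathbb E[\zeta W]=0$. Under SARSA, $\mathbb E[\zeta W]\gtrsim\min\{1,K\alpha\tau\}$.

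**Step 4.** *Accumulating the bias.* The product $\zeta W$ is paid as a reward on another feature. Step sizes above $1/T$ thus create a bias of order at least $\min\{1,K\tau/T\}$. Smaller step sizes are too small to remove it.

## 4 Tight Bounds for Fitted SARSA Algorithm

With $B=\lceil\sqrt{\tau T}\rceil$, Theorem 1 gives error $O(G^2\tau/(w^2T))$ for all $C$ and $p$. So fitted SARSA has sample complexity $\Theta(\tau/\delta)$ on $\mathcal C(f,\tau)$.

The next theorem describes the transition between the two algorithms for a constant step size $\alpha$. Put
$$\kappa=K\alpha\tau,\qquad\rho=\min\{1,\tau/B\}.$$

**Theorem 3.** Let $\alpha_t=\alpha\in(0,1/4]$ and $B\ge1$.

(1) Under Assumptions 1–3, with a constant depending only on $w$, $R$ and $r_{\max}$,
$$\limsup_{t\to\infty}\mathbb E\|\theta_t-\theta^*\|^2\lesssim\min\{1,\alpha\tau\}+\min\big\{\rho,\ \rho\kappa+\kappa^2\log(2+1/\kappa)\big\}^2.$$

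(2) There are two instances in $\mathcal C(f,\tau)$, independent of $\alpha$ and $B$, on at least one of which
$$\limsup_{t\to\infty}\mathbb E\|\theta_t-\theta^*\|^2\gtrsim\min\{1,\alpha\tau\}+\min\{\rho,\ \rho\kappa+\kappa^2\}^2.$$

For $\kappa<1$, and apart from the logarithm, the worst-case bias caused by policy improvement is as follows.

| Block length | $B\le\tau$ | $\tau\le B\le\tau/\kappa$ | $\tau/\kappa\le B\le\tau/\kappa^2$ | $B\ge\tau/\kappa^2$ |
|---|---|---|---|---|
| Bias | $\kappa$ | $\kappa\tau/B$ | $\kappa^2$ | $\tau/B$ |

For $\kappa\ge1$ it is $\rho$. In contrast, the error floor in Theorem 3(2) of [1] grows linearly in $B$.

The plateau has a simple explanation. The policy parameter jumps by about $\sigma=\alpha\sqrt{B\tau}$ at each improvement. The first-order effects of successive jumps cancel, and each jump leaves a second-order effect $K^2\sigma^2$. A fraction $\tau/B$ of the samples is affected, and $(\tau/B)K^2\sigma^2=\kappa^2$ does not depend on $B$.

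## 5 Discussion of the Stability Assumption

The proof of Lemma 4 in [1] shows that $\|h(\vartheta,\theta)-h(\theta^*,\theta)\|\le C\lambda\|\vartheta-\theta^*\|$, with a constant $\lambda\gtrsim G|\mathcal A|\tau$. Their Assumption 2 requires $C\lambda$ to be smaller than the contraction rate of TD at $\theta^*$. It therefore implies ours, with $L=C\lambda$ and $w$ equal to their $w_s$.

It also forces $GK\lesssim1$ (with $p=1$). In that regime Theorem 1 reduces to $O(G^2(\tau/T+B^2/T^2)/w^2)$, and changing the policy at every step is free. Our separation necessarily concerns instances outside that regime. It shows that the assumption of [1] does two jobs: it gives stability, and it prevents the actions from revealing the recent motion of the weights. Our instances have $L=0$, so they lose only the second property.

The lower bounds are worst-case statements about constructed MDPs, and we have not optimized constants. They do not cover data-dependent or nonmonotone step sizes. They do apply unchanged to Expected SARSA and to Q-learning with the same behavior policy, because the bootstrapped term vanishes in every nonzero update.

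## 6 Conclusion

Improving the policy at every step costs SARSA $\Theta(C\tau^{1+1/p}/\sqrt\delta)$ samples in the worst case, in addition to the usual $\Theta(\tau/\delta)$. Fitted SARSA avoids this cost. For constant step sizes we have determined its error for every block length, except that we do not know whether the logarithm in Theorem 3(1) is needed.

# Supplementary Materials

## A Useful Lemmas for Proofs of Theorems 1 and 3

Put $\eta(\vartheta,\vartheta')=\min\{1,4K\|\vartheta-\vartheta'\|\}$.

**Lemma 1.** From any initial pair $Z_0$, the laws of $(Z_1,\dots,Z_\tau)$ under $P_\vartheta$ and $P_{\vartheta'}$ are within $\eta(\vartheta,\vartheta')$ in total variation.

*Proof.* Write $\pi,\pi'$ for the two policies, $\Delta=\|\vartheta-\vartheta'\|$, and $\pi^u=(1-u)\pi+u\pi'$ for $0<u<1$. Under $\pi^u$, the path has density $\prod_t\pi^u(A_t|X_t)$ with respect to a measure that does not depend on $u$. Its logarithmic derivative in $u$ is $\sum_tD_t$, where the variables $D_t=((\pi'-\pi)/\pi^u)(A_t|X_t)$ are martingale differences under $\pi^u$.

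Assumption 3 gives $|\pi'-\pi|\le pC\Delta\max\{\pi,\pi'\}^{1-1/p}$. Also $\pi^u\ge\min\{u,1-u\}\max\{\pi,\pi'\}$. Hence
$$\mathbb E|D_t|^p\le|\mathcal A|(pC\Delta)^p\min\{u,1-u\}^{1-p}.$$
For martingale differences and $1\le p\le2$, one has $\mathbb E|\sum D_t|^p\le2\sum\mathbb E|D_t|^p$ [22]. The total variation distance is therefore at most
$$\tfrac12(2\tau|\mathcal A|)^{1/p}pC\Delta\int_0^1\min\{u,1-u\}^{1/p-1}du=p^2K\Delta.\qquad\square$$

**Lemma 2.** For bounded $\ell(z,z')$, let $\bar\ell_\vartheta$ be its stationary mean under $P_\vartheta$. There are functions $U_\vartheta\ell$, linear in $\ell$, such that
$$U_\vartheta\ell(z)-P_\vartheta U_\vartheta\ell(z)=\int\ell(z,z')P_\vartheta(z,dz')-\bar\ell_\vartheta,$$
$$\|U_\vartheta\ell\|_\infty\le4\tau\|\ell\|_\infty,\qquad\|U_\vartheta\ell-U_{\vartheta'}\ell\|_\infty\le24\tau\|\ell\|_\infty\,\eta(\vartheta,\vartheta').$$
Moreover, $d_{TV}(\mu_\vartheta,\mu_{\vartheta'})\le2\eta(\vartheta,\vartheta')$.

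*Proof.* Let $U(z)$ be the uniformly convergent series $\sum_{t\ge0}(\mathbb E_z\ell(Z_t,Z_{t+1})-\bar\ell_\vartheta)$, minus its value at a fixed reference pair. It solves the equation. Write $\mathrm{osc}=\sup-\inf$. A function that vanishes somewhere has sup norm at most its oscillation.

Put $Q=P_\vartheta^\tau$ and $F(z)=\mathbb E_z\sum_{t<\tau}\ell(Z_t,Z_{t+1})$. Then $U=F+QU+\text{const}$. By Assumption 1, $Q$ contracts oscillations by a factor $1/2$. So $\mathrm{osc}\,U\le2\,\mathrm{osc}\,F\le4\tau\|\ell\|_\infty$.

With primes referring to $\vartheta'$,
$$U-U'=Q(U-U')+(F-F')+(Q-Q')U'+\text{const}.$$
By Lemma 1, $\|F-F'\|_\infty\le2\tau\|\ell\|_\infty\eta$ and $\|(Q-Q')U'\|_\infty\le4\tau\|\ell\|_\infty\eta$. Thus $\mathrm{osc}(U-U')\le24\tau\|\ell\|_\infty\eta$. The last claim follows from $\mu-\mu'=(\mu-\mu')Q+\mu'(Q-Q')$. $\square$

**Lemma 3.** Let $\theta^\circ\in\Theta$ be $\mathcal F_t$-measurable. Define
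$$\ell_\theta=\langle\theta-\theta^\circ,g(\theta,\cdot,\cdot)\rangle,\qquad V_t=U_{\vartheta_t}\ell_{\theta_t}(Z_t),\qquad J_t=(U_{\vartheta_{t+1}}-U_{\vartheta_t})\ell_{\theta_{t+1}}(Z_{t+1}).$$
Then $|V_t|\le4\tau G\|\theta_t-\theta^\circ\|$ and $|J_t|\le24\tau G\|\theta_{t+1}-\theta^\circ\|\,\eta(\vartheta_t,\vartheta_{t+1})$. Furthermore,
$$\begin{aligned}\mathbb E[\|\theta_{t+1}-\theta^\circ\|^2|\mathcal F_t]\le{}&\|\theta_t-\theta^\circ\|^2+2\alpha_t\langle\theta_t-\theta^\circ,h(\vartheta_t,\theta_t)\rangle\\&+25\tau G^2\alpha_t^2+2\alpha_t\mathbb E[V_t-V_{t+1}+J_t|\mathcal F_t].\end{aligned}$$

*Proof.* We have $\|\ell_\theta\|_\infty\le G\|\theta-\theta^\circ\|$ and $\|\ell_\theta-\ell_{\theta'}\|_\infty\le3G\|\theta-\theta'\|$. The first two claims follow from Lemma 2.

Since projection is nonexpansive, the squared distance to $\theta^\circ$ increases by at most $2\alpha_t\ell_{\theta_t}(Z_t,Z_{t+1})+\alpha_t^2G^2$. By Lemma 2, $\ell_{\theta_t}(Z_t,Z_{t+1})$ has the same conditional mean as
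$$\langle\theta_t-\theta^\circ,h(\vartheta_t,\theta_t)\rangle+V_t-V_{t+1}+J_t+U_{\vartheta_t}(\ell_{\theta_{t+1}}-\ell_{\theta_t})(Z_{t+1}).$$
The last term is at most $12\tau G^2\alpha_t$. $\square$

Let $\mathcal E_t=\mathbb E\|\theta_t-\theta^*\|^2$ and $\nu=2w+L\le4$. Taking $\theta^\circ=\theta^*$ and using Assumption 2 gives
$$\mathcal E_{t+1}\le(1-\nu\alpha_t)\mathcal E_t+L\alpha_t\mathcal E_{B\lfloor t/B\rfloor}+25\tau G^2\alpha_t^2+2\alpha_t\mathbb E[V_t-V_{t+1}+J_t].\tag{2}$$
Note that $\mathcal E_t\le G^2$, and that $J_t=0$ unless $B$ divides $t+1$.

## B Proof of Theorem 1

Put $a=8/w$, $t_0=\lceil32B/w\rceil$, $\lambda=L+3w/2\le3$, and $y_t=t^2\mathcal E_t$. Let $D^2=\max_{1\le t\le T}y_t$, attained at $t=n$. If $D^2\le3t_0^2G^2$, the theorem follows. Otherwise $n>t_0$ and $y_{t_0}\le D^2/3\le(1-w/\lambda)D^2$.

We have $\alpha_t=a/(t+1)$ for $t>t_0-B$. For $t_0\le t<n$,
$$\nu\alpha_t\le1,\qquad(1+1/t)^2\le1+w\alpha_t/2,\qquad L\Big(\frac{t+1}{t+1-B}\Big)^2\le L+\frac w2=\lambda-w.$$
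When $B$ divides $t+1$, the policy parameter moves by at most $2GB\alpha_t$. Hence $\eta(\vartheta_t,\vartheta_{t+1})\le\eta_t$, where
$$\eta_t=\mathbf 1\{B\mid t+1\}\min\{1,B\alpha_tM\},\qquad M=\min\{T/(aB),\,8KG\}.$$

Let $s_t=t\,\mathbb EV_t$, so that $|s_t|\le4\tau GD$. Multiplying (2) by $(t+1)^2$ yields
$$y_{t+1}\le(1-\lambda\alpha_t)y_t+\alpha_t\big[(\lambda-w)D^2+25\tau G^2aT+16\tau GD\big]+2a(s_t-s_{t+1})+48a\tau GD\eta_t.$$

We unroll this from $t_0$ to $n$ with the weights $\Pi_t=\prod_{j=t+1}^{n-1}(1-\lambda\alpha_j)$. They have three properties.

- $\sum_t\lambda\alpha_t\Pi_t=1-\Pi_{t_0-1}$.
- $\Pi_t$ is nondecreasing, so summation by parts gives $\sum_t\Pi_t(s_t-s_{t+1})\le8\tau GD$.
- $\alpha_t\Pi_t$ is nondecreasing, because $\lambda a\ge1$. At each $t$ with $\eta_t\ne0$, except the last, $B\alpha_t\Pi_t$ is at most the sum of the next $B$ values of $\alpha_j\Pi_j$. Hence $\sum_t\Pi_t\eta_t\le1+M/\lambda$.

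It follows that
$$D^2\le(1-w/\lambda)D^2+\frac{25\tau G^2aT+16\tau GD}\lambda+16a\tau GD+48a\tau GD(1+M/\lambda).$$
Solving for $D$,
$$\mathcal E_T\le\frac{D^2}{T^2}\lesssim\frac{G^2\tau}{w^2T}+G^2\Big(\frac\tau{w^2T}\Big)^2+\frac{G^2}{w^2}\Big(\frac{\tau M}{wT}\Big)^2.$$
If $\tau\le w^2T$, the second term is at most the first, and the theorem follows on substituting $M$. If $\tau>w^2T$, it follows from $\mathcal E_T\le G^2$. $\square$

## C Proof of Theorem 3(1)

In this section constants may depend on $w$, $R$ and $r_{\max}$. Put $s=\alpha\tau$. Fix a multiple $t_1$ of $B$, and let $D^2=\sup_{t\ge t_1}\mathcal E_t$. All times below are at least $t_1$.

**Step 1. Reduction.** Suppose that $|\sum_{t=j}^{n-1}\mathbb EJ_t|\le P_0+P_1(n-j)$ whenever $j<n$. Unroll (2) with the weights $\Pi_t=(1-\nu\alpha)^{n-1-t}$. These are nondecreasing, are at most one, and have sum at most $1/(\nu\alpha)$. Summation by parts gives
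$$\mathcal E_n\le(1-\nu\alpha)^{n-t_1}G^2+(L/\nu)D^2+O(s)+2\alpha P_0+2P_1/\nu.$$
Our bounds $P_0,P_1$ will be continuous functions of $D$. Letting $n\to\infty$ and then $t_1\to\infty$, we obtain, with $D^2=\limsup_t\mathcal E_t$,
$$D^2\lesssim s+\alpha P_0+P_1.\tag{3}$$

By Lemma 3, each policy improvement has $|\mathbb EJ_t|\lesssim\tau D\min\{1,K\alpha B\}$. So we may take $P_0\lesssim\tau D$ and $P_1\lesssim D\min\{\tau/B,\kappa\}$. Since $D\le G$, this gives
$$D^2\lesssim\min\{1,s\}+\min\{\rho,\kappa\}^2.\tag{4}$$
This proves the claim if $B<\tau$, if $\kappa$ exceeds a small constant, or if $\alpha B>1$ (in which case $\rho\le s$). We now assume that $\tau\le B\le1/\alpha$ and that $\kappa$ is small. Put $\sigma=\alpha\sqrt{B\tau}\ge s$.

**Step 2. Increments.** Let $t'$ be a multiple of $B$, and consider the next $m\le\kappa^{-2}$ blocks of length $B$. Write $\|X\|'=\mathbb E[\|X\|^2|\mathcal F_{t'}]^{1/2}$. Let $Y_i$ be the sum of $\alpha\|h(\vartheta_t,\theta_t)\|'$ over block $i$, and let $Y=\sum_iY_i$.

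Assumption 2 gives $\|h(\vartheta,\theta)\|\le2\|\theta-\theta^*\|+L\|\vartheta-\theta^*\|$. Hence $(\mathbb EY^2)^{1/2}\le4\alpha BmD$. We claim that
$$\Lambda:=\max_{t'\le t\le t'+mB}\|\theta_t-\theta_{t'}\|'\lesssim\sigma\sqrt m+Y.\tag{5}$$

Let $d_i$ be the $\|\cdot\|'$ norm of the change in $\theta$ over block $i$. Sum Lemma 3 with $\theta^\circ=\theta_{t'}$ and apply the Cauchy–Schwarz inequality:
$$\Lambda^2\lesssim\Lambda Y+\sigma^2m+s\Lambda+s\Lambda\sum_i\min\{1,Kd_i\}.$$
The same computation on block $i$ alone, with $\theta^\circ$ its first iterate, gives $d_i\lesssim Y_i+\sigma$. Thus $\Lambda\lesssim Y+\sigma\sqrt m+\kappa(Y+\sigma m)$. This proves (5), since $\kappa\sqrt m\le1$.

**Step 3. Decoupling.** Return to $\theta^\circ=\theta^*$, and define
$$F(\theta,\theta')=\mu_\theta(U_{\theta'}-U_\theta)\ell_{\theta'}.$$
Let $t$ be a multiple of $B$. Put $\vartheta=\theta_{t-B}$, $\Psi_\theta=(U_\theta-U_\vartheta)\ell_\theta$, and $i_j=\max\{t-j\tau,t-B\}$. Since $\Psi_\vartheta=0$,
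$$J_{t-1}=\sum_{j\ge0:\ i_j>t-B}\big(\Psi_{\theta_{i_j}}-\Psi_{\theta_{i_{j+1}}}\big)(Z_t).$$
The $j$-th function is $\mathcal F_{i_j}$-measurable. Its two parameters are at most $Gs$ apart, so by Lemma 2 its expected sup norm is $O(\tau(\kappa D+s))$. The policy is frozen during the block, so the law of $Z_t$ given $\mathcal F_{i_j}$ is within $2^{-j}$ of $\mu_\vartheta$. Summing over $j$,
$$|\mathbb EJ_{t-1}-\mathbb EF(\theta_{t-B},\theta_t)|\lesssim\tau(\kappa D+s).\tag{6}$$

**Step 4. Cancellation.** The function $F$ is additive up to a second-order defect:
$$F(\theta,\theta')+F(\theta',\theta'')-F(\theta,\theta'')=(\mu_{\theta'}-\mu_\theta)(U_{\theta''}-U_{\theta'})\ell_{\theta''}+\mu_\theta(U_{\theta'}-U_\theta)(\ell_{\theta'}-\ell_{\theta''}).$$
Put $\Delta=\|\theta'-\theta\|+\|\theta''-\theta\|$. By Lemma 2, the absolute value of the defect is
$$\lesssim\tau\|\theta-\theta^*\|\min\{1,K\Delta\}^2+\tau K\Delta^2.$$

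Let $\theta,\theta',\theta''$ be the iterates at three increasing multiples of $B$, starting at $t'$ and spanning $m\le\kappa^{-2}$ blocks. We use (5), the bound $\mathbb E\Delta^2\lesssim D^2$, and the inequality $\min\{1,u^2\}\le u$ for $u\ge0$. They give
$$\mathbb E[\min\{1,K\Delta\}^2|\mathcal F_{t'}]\lesssim K^2\sigma^2m+KY,\qquad\mathbb E\Delta^2\lesssim\sigma^2m+\alpha BmD^2.$$
Since $\tau\sigma^2=Bs^2$, the expected absolute defect is $O(mB(\kappa^2D+\kappa s+\kappa D^2))$.

Now take any number $m$ of consecutive blocks. Cut them into at most $1+2m\kappa^2$ groups of at most $\kappa^{-2}$ blocks each. Bisect each group repeatedly down to single blocks, which takes $O(\log(1/\kappa))$ levels. The sum of $F$ over a group equals $F$ at its two endpoints, plus one defect for each bisection.

The endpoint term has expectation $O(\tau D)$. The intervals on each level cover at most $m$ blocks in total. Together with (6), this bounds $|\sum\mathbb EJ_t|$ over the $m$ blocks by $O(\tau D+mB\,\Xi)$, where
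$$\Xi=\big(\rho\kappa+\kappa^2\log(1/\kappa)\big)D+s+\kappa\log(1/\kappa)D^2.$$

Apply (3) with $P_0\lesssim\tau D+B\Xi$ and $P_1\lesssim\Xi$. As $\alpha B\le1$, we get $D^2\lesssim\Xi$. For small $\kappa$ the last term of $\Xi$ is absorbed, so $D^2\lesssim s+(\rho\kappa+\kappa^2\log(1/\kappa))^2$. Combining this with (4) proves the claim. $\square$

## D Hard Instances and Useful Lemmas for the Lower Bounds

### D.1 Construction

Let $n=\lfloor\tau/36\rfloor\ge\tau/72$, and let $e_1,e_2,e_3$ be the standard basis. Put
$$\theta^*=(u_0,1,-1),\qquad\theta-\theta^*=(\xi_1,\xi_2,v),\qquad\xi=(\xi_1,\xi_2),\qquad\psi_y=(1,-y,0).$$
We drop the third coordinate of a vector when it acts on $\xi$.

**Episodes and slots.** A state is *silent* if its features and rewards are zero. The process starts in a silent rest state, which it leaves with probability $1/(2\tau)$ per step. It then runs an episode of $18n$ slots and returns to rest. A slot lasts two steps, and its second state is silent.

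A slot is either entirely silent or has a *direction* $\psi$ and a *target* $\theta^\dagger$. In the latter case, action $a=\pm1$ at its first state has feature vector $a\psi/2$ and reward $a\psi^T\theta^\dagger/2$. So $\pi_\vartheta$ chooses $+1$ with probability $f(\psi^T\vartheta)$. For either action and every $\gamma$, the update before projection is
$$\theta\leftarrow\theta-\tfrac{\alpha_t}4\psi\psi^T(\theta-\theta^\dagger).\tag{7}$$
The target is $\theta^*$ unless stated otherwise.

**Tests.** A $(y,d,m)$-test consists of $m$ slots with direction $\psi_y$. It outputs $1$ if the number of actions $+1$ reaches the likelihood-ratio threshold between Bernoulli$(f(u_0-d))$ and Bernoulli$(f(u_0+d))$. Otherwise it outputs $0$. By (1), its error probabilities under these two laws sum to at most
$$(1-H^2)^m\le\exp(-m\min\{Cd,1\}^p/10).\tag{8}$$

**Search.** Let $h_j=\frac12(3/4)^j$ and $y_0=0$. For $j=0,\dots,J-1$, run a $(y_j,h_j/4,m_j)$-test with
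$$m_j=\big\lceil10(J-j+1)/\min\{Ch_j/4,1\}^p\big\rceil.$$
Set $y_{j+1}=y_j+h_j/4$ on output $1$, and $y_{j+1}=y_j-h_j/4$ on output $0$. Finally, put $\varepsilon=h_J$ and draw $y$ uniformly from $[y_J-4\varepsilon,y_J+4\varepsilon]$.

Since $h_j=\varepsilon(4/3)^{J-j}$, we have $\sum m_j\le c_1(J^2+(C\varepsilon)^{-p})$ for an absolute constant $c_1\ge10$. Let $J$ be the largest integer with $c_1(Ch_J)^{-p}\le n/2$.

We assume that $K$ exceeds a large absolute constant. Then $\varepsilon\asymp1/K$ and $\varepsilon\le1/8$, so $|y|\le1$. The condition on $\tau$ gives $c_1J^2\le n/2$, so the search fits into $n$ slots. We pad it with silent slots. The case of smaller $K$ is treated at the end of Section D.2.

A *reading* is a $(y,\varepsilon,n)$-test. Let $\Phi(x)$ be the probability of output $1$ when its actions are independent and equal $+1$ with probability $f(u_0+x)$. The function $\Phi$ is continuous and nondecreasing. By (8),
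$$\Phi(\varepsilon)-\Phi(-\varepsilon)\ge1/2.\tag{9}$$

**The two instances.** Each episode uses fresh independent variables $\zeta$ and $\chi$, drawn when first needed. Here $\mathbb P(\zeta=1)=\mathbb P(\zeta=-1)=10^{-5}$, otherwise $\zeta=0$, and $\chi$ is a uniform sign. The phases are:

- *Restore:* $3n$ slots with direction $e_1$, then $3n$ with direction $e_2$.
- *Wait:* $n$ silent slots.
- *Write:* $3n$ slots with direction $e_1$ and target $\theta^*+\zeta e_1$.
- *Read:* a reading with target $\theta^*+\zeta e_1$ and output $W$.
- *Erase:* $3n$ slots with direction $e_1$, then $n$ with direction $\psi_y$, all with target $\theta^*-\zeta e_1$.
- *Pay:* $n$ slots with direction $e_3$ and target $\theta^*+(S+\chi)e_3$.

**Instance I** runs Restore, Wait, Search, Write, Wait, Read, Erase, Pay, with $S=\zeta W$.

**Instance II** runs Restore, Wait, Search, two readings $W_1,W_2$, Wait, two readings $W_3,W_4$, Write, Wait, Pay, with $S=(W_3-W_1)(W_4-W_2)$.

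The state stores the position in the episode and the finitely many quantities named above. Thus both instances are MDPs.

### D.2 Basic properties

**Lemma 4.** Both instances belong to $\mathcal C(f,\tau)$, with $L=0$.

*Proof.* Every direction has norm at most $\sqrt2$, and $|r|\le3/2$. From any state, the process reaches rest within $\tau$ steps. It is therefore at rest at time $\tau$ with probability at least $(1-1/(2\tau))^\tau\ge1/2$. This gives Assumption 1.

Under a frozen policy, $\zeta$ is independent of all directions and of $W$. The readings of Instance II are i.i.d. given $y$. Hence $\mathbb E[\psi\psi^T(\theta^\dagger-\theta^*)]=0$ in every slot. A rest period and an episode together have mean length at most $3\tau$. The renewal-reward formula and (7) give
$$h(\vartheta,\theta)=-M_\vartheta(\theta-\theta^*),\qquad M_\vartheta\succeq\frac n{12\tau}I\succeq10^{-3}I,$$
where the lower bound uses only Restore and Pay. $\square$

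The starting times of the episodes form the *timing*, which is independent of all other sources of randomness. We write $\bar{\mathbb E}$ for expectation given the timing. Let the step sizes be nonincreasing in $[0,1]$. For episode $k$, let $r_k$ be the value of $\|\xi\|$ at its start, and let $b_k=\bar{\mathbb E}S_k$. Put $q_k=1-\prod(1-\alpha_t/4)$, with the product over its Write slots.

**Lemma 5.** From the end of Restore in episode $k$ until the next episode,
$$\|\xi\|\le(1-q_k)r_k+4q_k|\zeta_k|.\tag{10}$$
At these times $\bar{\mathbb E}\|\xi\|\le2\prod_{j\le k}(1-q_j)+8\cdot10^{-5}$. At all times $\|\xi\|\le4$ and $|v|\le2$, and the projection never acts.

*Proof.* Restore precedes Write, so it multiplies $\|\xi\|$ by at most $1-q_k$. Slots with target $\theta^*$ do not increase $\|\xi\|$, and Pay leaves $\xi$ unchanged.

A run of slots with one direction and target $\theta^*\pm\zeta e_1$ acts as
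$$\xi\mapsto(I-q'P)\xi\pm q'\zeta Pe_1,\tag{11}$$
where $P$ is the orthogonal projection onto that direction. Here $0\le q'\le q_k$, because the step sizes are nonincreasing and $1-\alpha/2\ge(1-\alpha/4)^3$. There are at most four such runs, which proves (10).

The bounds on $\xi$ follow by induction from $r_1\le\sqrt2$. The coordinate $v$ is a convex combination of its initial value $1$ and the values $S_k+\chi_k$. Finally, $\|\theta\|\le\sqrt3+\sqrt{20}<7$. $\square$

Any deterministic convex combination $\bar v$ of $v_0,\dots,v_T$ has the form $\omega_0+\sum_{k\ge1}\omega_k(S_k+\chi_k)$. The weights are nonnegative, sum to one, and depend only on the timing. The signs $\chi_k$ are independent of all the $S_j$, because $v$ affects neither $\xi$ nor any test. Thus
$$\bar{\mathbb E}\bar v^2\ge\Big(\omega_0+\sum_{k\ge1}\omega_kb_k\Big)^2+\sum_{k\ge1}\omega_k^2.\tag{12}$$

If $K$ is below the constant required in Section D.1, we use Instance I with only Restore and Pay active, and with $S=0$. The bias terms in Theorems 2 and 3(2) are then bounded by constant multiples of $\min\{1,\tau/T\}$ and $\min\{1,\alpha\tau\}$, respectively. The proofs of these two noise terms below use only (12) and $b_k\ge0$, so they cover this case.

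### D.3 Analysis of one episode

For $\|\xi\|\le1/100$, put $\bar y(\xi)=\xi_1/(1+\xi_2)$. This map is $1.02$-Lipschitz on that ball, and
$$\psi_y^T\theta-u_0=(1+\xi_2)(\bar y(\xi)-y).\tag{13}$$
In the next two lemmas we condition on the timing and on the history before Search. We let $\mathcal U$ be a closed convex subset of $\{\|\xi\|\le1/100\}$ determined by this information.

**Lemma 6.** Suppose that every policy parameter used in Search has its $\xi$ in $\mathcal U$. Then $y_J$ is within $\varepsilon$ of the interval $\bar y(\mathcal U)$ with probability at least $1/2$.

*Proof.* Let $I_j=[y_j-h_j,y_j+h_j]$. The interval $I_0$ meets $\bar y(\mathcal U)$. Suppose that $I_j$ meets it and $I_{j+1}$ does not. Then either $\bar y(\mathcal U)$ lies below $y_j-h_j/2$ and the output was $1$, or it lies above $y_j+h_j/2$ and the output was $0$.

By (13), all the action probabilities in that test are at most $f(u_0-h_j/4)$ in the first case. They are at least $f(u_0+h_j/4)$ in the second. By (8), the wrong output has probability at most $e^{-(J-j+1)}$. These probabilities sum to less than $1/2$. $\square$

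**Lemma 7.** In Instance I, the conditional mean of $S$ is always nonnegative. Suppose in addition that:

- the hypothesis of Lemma 6 holds, and the value $\xi^1$ of $\xi$ at the end of Search lies in $\mathcal U$;
- $\mathcal U$ has diameter at most $q/5$, where $q=q_k$;
- the second Wait contains a multiple of $B$.

Then the conditional mean of $S$ is $\gtrsim\min\{1,q/\varepsilon\}$.

*Proof.* Condition also on Search, including $y$. By (7), the iterates until the end of Read are then functions of $\zeta$ alone. Consider the difference in $\psi_y^T\theta$ between the cases $\zeta=1$ and $\zeta=-1$. It is zero before Write. Each slot of Write or Read replaces it by a convex combination of itself and $2$, so it stays nonnegative. Since $f$ and the test are monotone, the conditional mean of $S$ is
$$10^{-5}\big(\mathbb E[W|\zeta=1]-\mathbb E[W|\zeta=-1]\big)\ge0.$$

For the second claim, let $x=(1+\xi^1_2)(\bar y(\xi^1)-y)$. After Write with $\zeta=\pm1$, the quantity $\psi_y^T\theta-u_0$ equals $x+q(\pm1-\xi^1_1)$. During Read it moves by convex combinations toward $\pm1-y$. Since $|x+y|\le0.02$, it stays at least $x+q/2$ if $\zeta=1$, and at most $x-q/2$ if $\zeta=-1$.

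By the third condition, the policy used in Read comes from these iterates. Hence the conditional mean of $S$ is at least $10^{-5}(\Phi(x+q/2)-\Phi(x-q/2))$.

Suppose that the event of Lemma 6 occurs, and average over $y$. Then $x$ is uniform on an interval of half-length between $3.96\varepsilon$ and $4.04\varepsilon$. Its center $\hat x$ satisfies $|\hat x|\le1.01\varepsilon+q/4$.

Fix $x_0\in[-\varepsilon,\varepsilon]$. There is a point within $q/4$ of $x_0$ and within $2.01\varepsilon$ of $\hat x$. The interval of radius $\min\{q/4,\varepsilon\}$ about this point lies in the support of $x$. Therefore
$$\mathbb P(|x-x_0|\le q/2)\ge\min\{1,q/\varepsilon\}/17.$$
Integrating against $d\Phi(x_0)$ and using (9) completes the proof. $\square$

## E Proof of Theorem 2

We use Instance I. At most $3T/\tau$ Pay phases begin before time $T$. By (12), $b_k\ge0$ and the Cauchy–Schwarz inequality,
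$$\mathbb E\bar v^2\ge\mathbb E\sum_{k\ge0}\omega_k^2\ge\frac1{1+3T/\tau}.$$
This holds for every $B$.

Now let $B\le\tau/36$, so that every Wait contains a multiple of $B$. Define the *mass* of a slot as $\alpha_t/4$, where $t$ is its first step. Let $\mathsf s_k,\mathsf w_k,\mathsf p_k$ be the total masses of Search (including padding), Write and Pay in episode $k$. Then $q_k\ge\min\{\mathsf w_k,1\}/2$. Since the step sizes are nonincreasing,
$$\mathsf p_k\le\mathsf w_k/3,\qquad\mathsf s_{k'}\le\mathsf w_k/3\quad(k'>k).$$

Call a Pay slot of episode $k$, at a time $t<T$, *exceptional* in any of the following cases.

1. $\prod_{j\le k}(1-q_j)>10^{-3}$. These episodes have total Write mass below $\log1000<7$. Their total Pay mass is below $7/3$.
2. $\mathsf w_k<\min\{\mathsf s_k,1\}$. Along these episodes, $\mathsf w_k$ starts below $1$ and shrinks by a factor of at least $3$ each time. Their total Pay mass is at most $1/2$.
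3. $\alpha_t<1/T$. These slots have total mass at most $1/4$.

Consider a slot that is not exceptional. Let $\xi^0$ be the value of $\xi$ after Restore in its episode. By Lemma 5 and Markov's inequality, $\|\xi^0\|\le1/100$ with probability at least $1/2$ given the timing. On this event, (7) shows that all the iterates from the end of Restore to the end of Search have $\xi$ in
$$\mathcal U=\{\xi:\|\xi\|\le1/100,\ \|\xi-\xi^0\|\le\mathsf s_k/50\}.$$
This set has diameter at most $0.04\min\{\mathsf s_k,1\}\le0.08q_k$. Also $\mathsf w_k\ge3n/(4T)$. Lemma 7 therefore gives
$$b_k\ge b_*:=c\min\{1,K\tau/T\}$$
for an absolute constant $c\in(0,1]$.

The mean $\bar{\mathbb E}v_t$ starts at $1\ge b_*$. At a Pay slot it becomes $(1-\alpha_t/4)\bar{\mathbb E}v_t+(\alpha_t/4)b_k$, and otherwise it is unchanged. By induction, for all $t\le T$,
$$\bar{\mathbb E}v_t\ge b_*\prod_{\text{exceptional }j<t}(1-\alpha_j/4)\ge b_*e^{-2(7/3+1/2+1/4)}\ge e^{-7}b_*.$$
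The same bound holds for $\bar v$. Thus $\mathbb E\bar v^2\gtrsim\min\{1,K\tau/T\}^2$, which together with the first bound proves the theorem. $\square$

## F Proof of Theorem 3(2)

With a constant step size, $q_k=q\asymp\min\{1,\alpha\tau\}$. Put $\bar q=1-(1-\alpha/4)^n\asymp q$.

**Step 1. Noise.** Take $\bar v=v_t$ in (12). The current episode has some weight $u\in[0,1]$, and the completed episodes have weights $(1-u)\bar q(1-\bar q)^j$, $j=0,1,\dots$. The lower limit of the sum of their squares, as $t\to\infty$, is at least $\bar q/4$. By Fatou's lemma, $\liminf_t\mathbb Ev_t^2\gtrsim\min\{1,\alpha\tau\}$.

**Step 2. From episodes to bias.** Suppose that $b_k\ge0$ for all $k$. Suppose also that the timing designates certain episodes as *hits*, with two properties:

- every hit beyond a fixed index has $b_k\ge b_*$;
- the expected number of hits by time $T$ is $\gtrsim\rho T/\tau$ for large $T$.

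Let $m_k$ be $\bar{\mathbb E}v$ at the end of episode $k$. Then $m_k=(1-\bar q)m_{k-1}+\bar qb_k$ and $0\le m_k\le1$. Hence $\sum_{k\le M}m_k\ge\sum_{k\le M}b_k-1/\bar q$. The mean $\bar{\mathbb E}v_t$ is always nonnegative, and it equals $m_k$ for at least $34n$ steps after episode $k$. It follows that
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb Ev_t\gtrsim\rho b_*,\qquad\text{and so}\qquad\limsup_{t\to\infty}\mathbb Ev_t^2\gtrsim(\rho b_*)^2.\tag{14}$$

We will also use the following consequence of ergodicity. The probability that time $t$ lies in a second Wait converges to a limit of at least $2n/(3\tau)\ge1/108$.

**Step 3. Instance I.** Call an episode a hit if its second Wait contains a multiple of $B$. One Wait contains at most $1+2n/B$ multiples. The expected number of hits by time $T$ is therefore at least $(1-o(1))T/(108(B+2n))$, as required.

By (11), Write and Read together act as $\xi\mapsto A\xi+\zeta\mathbf d$, with $\|A\|\le1$, $\|A-I\|\le2q$ and $\|\mathbf d\|\le2q$. Since the step size is constant, Erase acts as $\xi\mapsto A\xi-\zeta\mathbf d$. The composition is $\xi\mapsto A^2\xi+\zeta(A-I)\mathbf d$. Hence
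$$r_{k+1}\le(1-q)r_k+4q^2|\zeta_k|.$$
Together with (10), this gives $\bar{\mathbb E}\|\xi\|\le2(1-q)^{k-1}+16\cdot10^{-5}q$ throughout episode $k$ and the following rest period.

Consider the start of Search in a late episode. With probability at least $1/2$ given the timing, both the current iterate and the policy parameter in force have $\|\xi\|\le q/100$. Search does not increase $\|\xi\|$. So for a hit, Lemma 7 applies with $\mathcal U=\{\|\xi\|\le q/100\}$ and gives $b_*\gtrsim\min\{1,\kappa\}$. By (14), Instance I has bias $\gtrsim\rho\min\{1,\kappa\}$.

**Step 4. Instance II.** We have
$$\min\{\rho,\rho\kappa+\kappa^2\}\le\rho\min\{1,\kappa\}+\min\{\rho,\kappa^2\},$$
so it remains to obtain the last term. If $B<2000\tau$, it is covered by Step 3. If $\alpha B>1/2$, then $\rho^2\le\min\{1,2\alpha\tau\}$, and it is covered by Step 1. We therefore assume $2000\tau\le B\le1/(2\alpha)$, and put $\sigma=\alpha\sqrt{B\tau}$.

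*Nonnegativity.* Condition on the timing and on the history through the draw of $y$. The four readings are then independent. At most one policy improvement occurs during the episode, so the action probabilities in these readings form a monotone sequence in time. The means of $W_3-W_1$ and $W_4-W_2$ thus have the same sign, and $b_k\ge0$.

*Hits.* Let $m=\lfloor B/(2000\tau)\rfloor$. Call an episode a hit if its second Wait contains a multiple $t^*$ of $B$, and at least $m$ complete episodes lie in $(t^*-B,t^*)$. Completing $m$ new episodes takes mean time at most $3\tau(m+1)\le0.003B$. By Markov's inequality, the second condition fails with probability at most $0.003<1/108$. The expected number of hits by time $T$ is therefore $\gtrsim T/B$, as required.

*Mean payment of a hit.* Search and the first two readings use the policy parameter $\theta_{t^*-B}$. Let $\xi^{\rm old}$ be its $\xi$-part. The last two readings use $\theta_{t^*}$. Let $\xi^1$ be the value of $\xi$ at the end of Search, and define
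$$x(y)=-y+\psi_y^T\xi^{\rm old},\qquad\tilde x(y)=-y+\big(1-\alpha(1+y^2)/4\big)^{2n}\psi_y^T\xi^1.$$
By (7), these are the values of $\psi_y^T\theta-u_0$ at the two policy parameters. Hence
$$b_k=\bar{\mathbb E}\big[(\Phi(\tilde x(y))-\Phi(x(y)))^2\big].\tag{15}$$
Since $\|\xi^1\|\le4$ and $\alpha n\le1$, the function $\tilde x$ is $11$-Lipschitz on $[-1,1]$.

For a late hit, Lemma 5 gives $\|\xi^{\rm old}\|\le1/100$ with probability at least $1/2$. On that event, Lemma 6 with $\mathcal U=\{\xi^{\rm old}\}$ gives $|y_J-\bar y(\xi^{\rm old})|\le\varepsilon$ with conditional probability at least $1/2$. Assume that both events occur. Fix $x_0\in[-\varepsilon,\varepsilon]$, and let $y^0$ solve $x(y^0)=x_0$. Then $|y^0-y_J|\le2.02\varepsilon$.

Let $\zeta_{(1)},\dots,\zeta_{(m)}$ belong to the first $m$ complete episodes in $(t^*-B,t^*)$. The policy is frozen during this block, so these variables are independent of $\xi^{\rm old}$ and of all the searches in the block. Condition on the history before the block, on these searches, and on the other variables $\zeta$. By (7),
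$$\tilde x(y^0)-x_0=\text{const}+\sum_{i=1}^mc_i\zeta_{(i)},\qquad c_i=q\,\psi_{y^0}^T\Gamma_ie_1.$$
Each $\Gamma_i$ is a product of at most $B$ matrices $I-\frac\alpha4\psi\psi^T$. So $\|\Gamma_i-I\|\le\alpha B/2\le1/4$, and $q/2\le c_i\le3q/2$.

The sum is symmetric. Its second moment is $\asymp q^2m\asymp\sigma^2$, and its fourth moment is $O(\sigma^4)$. By the Paley–Zygmund inequality and symmetry, $|\tilde x(y^0)-x_0|\ge c\sigma$ with probability at least $c$, for an absolute constant $c>0$.

On this event, $x_0$ lies between $x(y)$ and $\tilde x(y)$ for all $y$ in an interval of length $\min\{c\sigma/11,\varepsilon\}$ adjacent to $y^0$. This holds because $x$ is decreasing and $\tilde x$ is $11$-Lipschitz. The interval lies in $[y_J-4\varepsilon,y_J+4\varepsilon]$, from which $y$ is drawn uniformly once $\xi^1$ is determined.

Integrating against $d\Phi(x_0)$ and using (9), we obtain
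$$\bar{\mathbb E}|\Phi(\tilde x(y))-\Phi(x(y))|\gtrsim\min\{1,\sigma/\varepsilon\}.$$
By (15) and Jensen's inequality, we may take $b_*\asymp\min\{1,K^2\sigma^2\}=\min\{1,\kappa^2/\rho\}$. By (14), Instance II has bias $\gtrsim\min\{\rho,\kappa^2\}$. This completes the proof. $\square$
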